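# A Sharp Curvature Threshold for Identifying and Estimating a Log-Concave Background Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias-Castro and Jiang (2021) define the log-concave background component of a density $f$ as a log-concave function below $f$ with the largest possible integral. They estimate that integral consistently, but give no guarantee for the component itself, which need not be unique. We study the component under an upper bound $\kappa$ on the Hessian of $\log f$. On a convex support of diameter $D$, in any dimension, it is unique and stable when $\kappa D^2\le 12$, and the constant 12 cannot be increased. For densities on $[0,1]$ whose logarithm also obeys a given Lipschitz bound, the minimax rate for the component is $n^{-1/5}$ when $0<\kappa<12$ and $n^{-1/9}$ when $\kappa=12$, while no estimator is uniformly consistent when $\kappa>12$. The bounds match up to constants throughout the transition, and they give the optimal worst-case width of a confidence band. Finally, near any non-log-concave mixture of two unit-variance normal distributions, the component cannot be estimated faster than the usual rate for the derivative of a density.

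## 1 Introduction

### 1.1 Mixtures with a log-concave background

In multiple testing, the density $f$ of the test statistics is often modeled as a mixture of a background, or null, component and a signal component. Patra and Sen (2016) make this decomposition identifiable by giving a known background distribution as much weight as $f$ allows. Arias-Castro and Jiang (2021) apply the same principle to a background known only to be symmetric, monotone, or log-concave. In the last case, the background proportion is

$$\pi_0:=\sup\Big\{\int h:\ h \text{ log-concave},\ h\le f \text{ a.e.}\Big\}. \tag{1}$$

We write $\mathcal H(f)$ for the set of maximizers, identified up to null sets, and call them *background components*.

The symmetric and monotone backgrounds have explicit formulas, from which Arias-Castro and Jiang derive consistent estimators and confidence bands. In the log-concave case they prove that $\mathcal H(f)$ is nonempty for every density on the line, and they obtain a consistent estimator and a confidence interval for $\pi_0$. They also note that uniqueness can fail when the support of $f$ is disconnected. Consistency, rates and bands for the component are left open. We determine how far the theory can be taken in this direction under a bound on the departure of $f$ from log-concavity.

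### 1.2 Our contribution

We say that $f$ has *curvature at most $\kappa$* on a convex set $K$ if $f$ vanishes outside $K$ and $\log f(x)-\kappa|x|^2/2$ is finite and concave on $K$.

In Section 2 we show that the background component is unique if $\kappa\operatorname{diam}(K)^2\le12$. The constant is sharp in every dimension. A dimension-free stability inequality yields an error bound for the plug-in estimator.

In Section 3 we consider densities on $[0,1]$ with curvature at most $\kappa$ and a fixed Lipschitz bound on $\log f$. For a sample of size $n$, the minimax risk for the component, in $L^1$ or supremum norm, is of exact order

$$r_n(\kappa):=\min\Big\{\big(n(12-\kappa)_+^2\big)^{-1/5},\ n^{-1/9}\Big\}+\sqrt{(\kappa-12)_+}, \tag{2}$$

uniformly over $\kappa$ in compact subsets of $(0,\infty)$. For fixed $\kappa$, this reads as follows.

| Curvature bound | Component always unique | Minimax risk |
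|---|---|---|
| $0<\kappa<12$ | yes | $n^{-1/5}$ |
| $\kappa=12$ | yes | $n^{-1/9}$ |
| $\kappa>12$ | no | bounded away from zero |

On the same class, a histogram estimates $f$ in supremum norm at rate $(\log n/n)^{1/3}$. The monotone background and the symmetric background with known center inherit that rate, so the log-concave setting is harder by a power of $n$.

In Section 4 we prove a local lower bound on the real line, near Gaussian mixtures that include the simulation models L1 and L2 of Arias-Castro and Jiang.

The source of the difficulty is geometric. Where $\log f$ is convex, the logarithm of the background follows a tangent line, so estimating it involves estimating a slope. Rolling that line along a parabola of curvature $\kappa$ until its slope has changed by $t$ lowers it by $t^2/(2\kappa)$ at the original contact point. On a unit interval, the tilt increases the logarithm of the integral by up to $t^2/24$. The two effects balance at $\kappa=12$.

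### 1.3 More related work on log-concavity

A log-concave density on the line can be estimated at rate $n^{-2/5}$ in Hellinger distance (Doss and Wellner, 2016; Kim and Samworth, 2016). Ki, Kim and Guntuboyina (2026) retain this rate, up to a logarithm, under a moment condition and a bound on $\int((\log f)'')_+$. These results concern $f$ itself. The Kullback–Leibler projection onto the log-concave class is unique under mild conditions (Dümbgen, Samworth and Schuhmacher, 2011). That projection maximizes a concave functional of the log-density, whereas (1) maximizes a convex one. Boedihardjo and Xie (2026) study the separation of two components that are both log-concave. We know of no earlier uniqueness threshold or rate for the solution of (1).

Two of our tools come from other settings. The centroid condition in Section 2 is analogous to that of Lloyd (1982) in quantization. The dual measure in Lemma 3 is the one used in Bayesian persuasion by Dworczak and Martini (2019) and Dworczak and Kolotilin (2019), applied to the linearization of (1).

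## 2 Uniqueness of the background component

In this section $c,C$ are positive absolute constants that may change from line to line. Define

$$\Lambda(t):=\log\int_{-1/2}^{1/2}e^{tx}dx=\log\frac{\sinh(t/2)}{t/2},$$

so that $\Lambda'(t)=t/12+O(t^3)$. Let $m_I(\theta)$ be the mean of the density proportional to $e^{\theta x}$ on an interval $I$.

**Lemma 1.** *Let $I$ have length at most 1, and let $t\ge0$. For every $\theta$,*

$$m_I(\theta+t)-m_I(\theta)\le t/12-c\,t\,(t\wedge1)^2. \tag{3}$$

*If $X$ has a log-concave density supported in $I$, then*

$$\log \mathbb E\,e^{t(X-\mathbb EX)}\le t^2/24-c\,(t\wedge1)^4. \tag{4}$$

*Proof.* With $a_k=4\pi^2k^2$, the product formula for $\sinh$ gives

$$\Lambda''(\theta)=\sum_{k\ge1}\frac{2(a_k-\theta^2)}{(a_k+\theta^2)^2}\le\sum_{k\ge1}\frac2{a_k+\theta^2}\le\frac1{12}-c(|\theta|\wedge1)^2.$$

If $I$ has length $\ell$, then $m_I'(\theta)=\theta^{-2}-(\ell/2)^2/\sinh^2(\ell\theta/2)$. This increases with $\ell$, so it is at most $\Lambda''(\theta)$. Since $|\theta|\ge t/4$ on at least half of any interval of length $t$, (3) follows.

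For (4), we may take $I=[0,1]$. If $X$ has density $p_\theta\propto e^{\theta x}$ on $I$, integrate (3). For a general log-concave density $p$, we use the crossing argument of Karlin and Novikoff (1963). Choose $\theta$ so that $p_\theta$ has the same mean as $p$. The set $\{x\in I:p\ge p_\theta\}$ is a nondegenerate interval. If the affine function $A$ agrees with $e^{tx}$ at its endpoints, then $(e^{tx}-A)(p-p_\theta)\le0$ a.e. Hence $\int e^{tx}p\le\int e^{tx}p_\theta$. ∎

**Theorem 1.** *Let $K\subset\mathbb R^d$ be open and convex, with diameter at most $D$. Suppose that the density $f$ has curvature at most $\kappa$ on $K$, where $0<\kappa D^2\le12$. Then $f$ has exactly one background component $h_0$. Moreover, every log-concave $h\le f$ satisfies*

$$1-\frac{\int h}{\pi_0}\ \ge\ c\big[(12-\kappa D^2)\Delta^2+\Delta^4\big],\qquad \Delta:=\frac{\|h-h_0\|_1}{\pi_0}. \tag{5}$$

*Proof.* By scaling, take $D=1$. Write $u=\log f$ and $\omega(t)=(12-\kappa)t^2+t^4$.

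*Step 1: a finite-dimensional relaxation.* Take a dense sequence $(x_i)$ in $K$. For each $i$ there is a quadratic $q_i$ with Hessian $\kappa I$ such that $q_i\ge u$ on $K$, with equality at $x_i$. The functions $u_N=\min_{i\le N}q_i$ decrease to $u$, uniformly on compact subsets of $K$. The tangent plane to $q_i$ at $y$ is $L_i^y(x)=q_i(x)-\kappa|x-y|^2/2$.

For $y_1,\dots,y_N\in\mathbb R^d$, consider the log-concave function

$$H(x,z)=\exp\min_{i\le N}\big\{L_i^{y_i}(x)+iz/N^2\big\},\qquad (x,z)\in K\times(0,1).$$

Projecting $y_i$ onto $\bar K$ can only increase $H$, so $\int H$ attains its maximum $P_N$. Fix maximizing points $y_i$ and call the resulting function $H_N$.

Each slice $H_N(\cdot,z)$ is log-concave and at most $e^{u_N+1/N}$. Its integral over a compact convex $K'\subset K$ is therefore at most $(1+o(1))\pi_0$, uniformly in $z$. Also $H_N\le e^{q_1+1}$, which is bounded on $K$. Letting $K'$ increase to $K$ gives $\limsup P_N\le\pi_0$.

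Let $R_i$ be the convex set where the $i$th term attains the minimum, and let $p_i=\int_{R_i}H_N$. The terms have different slopes in $z$, so ties occur only on a null set. Thus $\int H$ is differentiable in $(y_1,\dots,y_N)$, and optimality gives

$$\int_{R_i}(x-y_i)H_N(x,z)\,dx\,dz=0. \tag{6}$$

*Step 2: comparison on each cell.* Let $h\le f$ be log-concave with $\int h>0$, as (5) is trivial otherwise. Take the version of $h$ that vanishes outside the interior of its support, so that $h\le f$ everywhere. We regard $h$ as a function of $(x,z)$.

Some affine function lies between the concave function $\log h$ and the convex function $q_i$. Raising it until it touches $q_i$ gives $\log h\le L_i^{y_i'}$ for some $y_i'$. With $t_i=\kappa(y_i'-y_i)$, we obtain

$$h\le H_Ne^{\xi_i}\ \text{ on }R_i,\qquad \xi_i(x):=t_i\cdot(x-y_i)-\frac{|t_i|^2}{2\kappa}.$$

When $p_i>0$, let $\mathbb E_i$ denote expectation under the density $H_N\mathbf 1_{R_i}/p_i$. Under this law $x$ has mean $y_i$, by (6). Its one-dimensional projections are supported on intervals of length at most 1, and are log-concave because marginals of log-concave densities are (Prékopa, 1973). Put $\tau_i=|t_i|\wedge1$. Since $1/(2\kappa)-1/24\ge(12-\kappa)/288$, inequality (4) gives

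$$\mathbb E_ie^{\xi_i}\le1-c\,\omega(\tau_i).$$

Since $\xi_i\le|t_i|$ on $K$, we also have $\mathbb E_i(e^{\xi_i}-1)_+\le\tau_i\,\mathbb E_ie^{\xi_i}\le\tau_i$. Summing over the cells,

$$\delta:=1-\frac{\int h}{P_N}\ge c\sum_i\frac{p_i}{P_N}\omega(\tau_i),\qquad a:=\frac{\int(h-H_N)_+}{P_N}\le\sum_i\frac{p_i}{P_N}\tau_i.$$

In particular $P_N\ge\pi_0$, so $P_N\to\pi_0$. Jensen's inequality gives $\omega(a)\le C\delta$. Moreover $\omega(\delta)\le13\delta$ and $\|h-H_N\|_1/P_N=2a+\delta$. Therefore

$$\omega\big(\|h-H_N\|_1/P_N\big)\le C\Big(1-\frac{\int h}{P_N}\Big). \tag{7}$$

*Step 3: the limit.* Let $(h_k)$ be a maximizing sequence for (1). By (7), $\limsup_N\|h_k-H_N\|_1\to0$ as $k\to\infty$. Hence $(h_k)$ and $(H_N)$ converge in $L^1$ to a common limit $h_0$. This limit equals a.e. the lower limit of a subsequence of $(h_k)$, so it is log-concave and solves (1). Letting $N\to\infty$ in (7) gives (5), which implies uniqueness. ∎

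### 2.1 Sharpness

From now on, $L_y$ is the tangent line at $y$ to a function $u$ of one variable.

**Lemma 2.** *Let $u$ be differentiable on a compact interval $I$. Let $w:\mathbb R\to[-\infty,\infty)$ be concave and upper semicontinuous, with $w\le u$ and $w\not\equiv-\infty$ on $I$. Then there is $y\in I$ such that $w\le L_y$ on every half-line starting at $y$ that meets the interior of $I$.*

*Proof.* Let $y$ minimize $u-w$ on $I$. In any direction pointing into $I$, the derivative of $w$ at $y$ is at most that of $u$. Conclude by concavity and $w(y)\le u(y)$. ∎

Suppose that $f\propto e^u$ on $[-1/2,1/2]$, with $u$ convex and differentiable. By Lemma 2, the background components correspond to the tangent lines of $u$ whose slope $t$ maximizes

$$\Lambda(t)-u^*(t),\qquad u^*(t):=\max_{|x|\le1/2}\{tx-u(x)\}. \tag{8}$$

For $u(x)=\kappa x^2/2$, this criterion is even, and near zero it equals

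$$\Big(\frac1{24}-\frac1{2\kappa}\Big)t^2-\frac{t^4}{2880}+O(t^6).$$

When $\kappa>12$, zero is a strict local minimum, so there are at least two background components. When $\kappa\le12$, tangent lines of small slope show that the exponents in (5) cannot be lowered.

In dimension $d$, given $\kappa D^2>12$, choose $a<D$ with $\kappa a^2>12$. Take $f\propto e^{\kappa x_1^2/2}$ on a box $(-a/2,a/2)\times(0,b)^{d-1}$ of diameter at most $D$. By Fubini's theorem, the one-dimensional solutions remain solutions. Thus 12 is optimal in every dimension.

### 2.2 Estimation and consistency

**Corollary 1.** *In the setting of Theorem 1, suppose that $\hat f$ vanishes outside $K$ and that $|\log(\hat f/f)|\le\varepsilon\le1$ on $K$. Then every $\hat h\in\mathcal H(\hat f)$ satisfies*

$$\|\hat h-h_0\|_1\le C\min\Big\{\sqrt{\varepsilon/(12-\kappa D^2)},\ \varepsilon^{1/4}\Big\}.$$

*Proof.* Since $e^{-\varepsilon}h_0\le\hat f$, we have $\int\hat h\ge e^{-\varepsilon}\pi_0$. Apply (5) to $e^{-\varepsilon}\hat h\le f$, which is within $C\varepsilon$ of $\hat h$ in $L^1$. ∎

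No curvature condition is imposed on $\hat f$.

## 3 Minimax rates on an interval

Fix $B>0$ and $0<\kappa_1<12<\kappa_2$, and let $\kappa\in[\kappa_1,\kappa_2]$. In this section, constants depend only on $(B,\kappa_1,\kappa_2)$. Define

$$\mathcal F:=\big\{\text{densities } f=e^u\text{ on }[0,1]:\ u\text{ is $B$-Lipschitz},\ u(x)-\kappa x^2/2\text{ is concave}\big\}.$$

On this class $|u|\le B$, so $\pi_0\ge e^{-B}$. As $B$ may be small, the lower bounds below hold even when the background proportion is close to one.

We observe an i.i.d. sample of size $n$ from $f\in\mathcal F$. Write $r_n=r_n(\kappa)$ and

$$\eta=(12-\kappa)_+,\qquad\gamma(t)=\eta t+t^3,\qquad\rho=\min\{(n\eta^2)^{-1/5},n^{-1/9}\}.$$

Since $\max\{n\eta^2\rho^5,n\rho^9\}=1$, we have

$$1\le n\rho^3\gamma(\rho)^2\le4,\qquad cn^{-1/5}\le\rho\le1. \tag{9}$$

### 3.1 Lower bound

**Theorem 2.** *For every $n\ge1$ there are $f_+,f_-\in\mathcal F$, with unique background components $h_+,h_-$, such that*

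$$\mathrm{TV}(f_+^{\otimes n},f_-^{\otimes n})\le1/4,\qquad\|h_+-h_-\|_1\ge c\,r_n.$$

*Consequently, every estimator $\hat h$ satisfies $\max_\pm\mathbb E_{f_\pm}\|\hat h-h_\pm\|_1\ge c\,r_n$.*

*Proof.* The consequence is Le Cam's two-point bound (Tsybakov, 2009, Ch. 2). To construct the pair, translate the support to $[-1/2,1/2]$ and fix a small constant $t_0\le B$. Given a smooth function $\sigma:[-t_0,t_0]\to(-1/2,1/2)$ with $\sigma'\ge1/\kappa$, set

$$\Sigma(t)=\int_{-t_0}^t\sigma,\qquad u(x)=\max_{|t|\le t_0}\{tx-\Sigma(t)\}.$$

Then $u'$ is the inverse of $\sigma$, extended by the constants $\pm t_0$. Thus $|u'|\le B$ and $0\le u''\le\kappa$ a.e., and the density proportional to $e^u$ belongs to $\mathcal F$. By (8), its background components are multiples of $e^{tx}$, where $t$ maximizes $\Lambda-\Sigma$ on $[-t_0,t_0]$.

Such a component has mass at least $e^{-B}$ and, once normalized, mean $\Lambda'(t)$. Two components with slopes $t_\pm$ are therefore at $L^1$ distance at least $c|t_+-t_-|$. It suffices to separate the slopes.

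*The case $\kappa\le12$.* Take a smooth $\psi$ supported in $[-2,2]$, equal to a constant $a>0$ on $[-1,1]$, with $\int\psi=0$ and $|\psi'|\le1$. Let $b$ be a small constant multiple of $\rho$, and define

$$\sigma_\pm(t)=t/\kappa+\gamma(t)\pm\gamma(b)\psi(t/b).$$

Where $\psi'(t/b)\ne0$, we have $|t|\ge b$, so $\gamma'(t)\ge\gamma(b)/b$. Hence $\sigma_\pm'\ge1/\kappa$. As $\Lambda''<1/12$ away from zero, $\Lambda-\Sigma_\pm$ is strictly concave and has a unique maximizer $t_\pm$.

We have $|\Lambda'(t)-t/\kappa-\gamma(t)|\le C\gamma(|t|)$, which is less than $a\gamma(b)$ when $|t|\le cb$. On that range, $\Lambda'-\sigma_+<0<\Lambda'-\sigma_-$. Therefore $t_+\le-cb$ and $t_-\ge cb$.

The functions $\Sigma_\pm$ agree outside $[-2b,2b]$ and differ by at most $Cb\gamma(b)$. So $u_\pm$ agree outside an interval of length $Cb$ and differ by at most $Cb\gamma(b)$. The squared Hellinger distance between $f_+$ and $f_-$ is then at most $Cb^3\gamma(b)^2$. By (9), the total variation bound holds when $b/\rho$ is small enough.

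*The case $\kappa>12$.* If $\sqrt{\kappa-12}\le n^{-1/9}$, use the pair constructed for $\kappa=12$. Otherwise take $\sigma_\pm(t)=t/\kappa\pm\varepsilon$ with $\varepsilon>0$ small. Up to a constant, $\Lambda-\Sigma_\pm$ equals $\Psi(t)\mp\varepsilon t$, where $\Psi(t)=\Lambda(t)-t^2/(2\kappa)$.

The function $\Psi$ is even and strictly increasing on $[0,t_1]$, where $t_1=c\sqrt{\kappa-12}\le t_0$. All maximizers therefore satisfy $t_+\le-t_1$ and $t_-\ge t_1$. They are unique whenever the convex function $\varepsilon\mapsto\max_{|t|\le t_0}\{\Psi(t)+\varepsilon t\}$ is differentiable, which excludes only countably many $\varepsilon$. Finally, the total variation distance tends to zero with $\varepsilon$. ∎

### 3.2 Comparing two background components

Combining Corollary 1 with a uniform bound on $\hat f$ does not reach the rate (2). We need to locate where two densities differ when their backgrounds do. Write $m_h(a,b)=\int_a^bxh\big/\int_a^bh$.

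**Lemma 3.** *Let $f=e^u\in\mathcal F$ and $h\in\mathcal H(f)$. Then $h=e^v$, with $v$ concave and $B$-Lipschitz on $[0,1]$. There are a closed set $S\subset\{v=u\}$ and a continuous function $U\ge0$ on $\mathbb R$, zero outside $(0,1)$ and differentiable off $S$, with the following properties.*

1. *The function $v$ is affine on each component of $\{U>0\}$.*
2. *Suppose $x\in[0,1)\setminus S$ and $U'(x)\ge0$. Strictly to the right of $x$ there are a first point $y$ of $S$ and a first zero $x^+$ of $U$, and $y\le m_h(x,x^+)$.*
3. *The mirror image of property 2 holds for $x\in(0,1]\setminus S$ with $U'(x)\le0$.*

*Proof.* Take a version of $h$ with $h\le f$ everywhere. The function $v(x)=\sup_y\{\log h(y)-B|x-y|\}$ is concave, $B$-Lipschitz, and lies between $\log h$ and $u$. By optimality, $h=e^v$ a.e.

Let $\mu$ be the measure with density $h$. For $\phi\in C[0,1]$, put

$$p(\phi)=\sup\Big\{\int w\,d\mu:\ w\le\phi,\ w\text{ concave and continuous}\Big\}.$$

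For concave $w\le u$, we have $\int(w-v)d\mu\le\int(e^w-e^v)\le0$. Hence $p(u)=\int v\,d\mu$. The functional $p$ is finite, superadditive and positively homogeneous. The Hahn–Banach theorem gives a linear functional $\nu\ge p$ with $\nu(u)=p(u)$. It is nonnegative on nonnegative functions, so it is a measure.

For concave continuous $w$, we have $\int w\,d\nu\ge\int w\,d\mu$. Thus $\mu$ and $\nu$ have the same mass and mean, and

$$U(x):=\int(x-s)_+\,d(\mu-\nu)(s)$$

is nonnegative, vanishes outside $(0,1)$, and satisfies $U''=\mu-\nu$. Also,

$$\int v\,d\mu\le\int v\,d\nu\le\int u\,d\nu=\int v\,d\mu.$$

It follows that $v=u$ on $S:=\operatorname{supp}\nu$. It also follows that $\int U\,d(-v')=\int v\,d(\nu-\mu)=0$, which proves property 1.

For property 2, note that $U''=h>0$ on $(0,1)\setminus S$. So $U$ increases strictly to the right of $x$ until $S$ is reached. Since $U(1)=0$, this happens at some $y<1$, and $x^+>y$. We have

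$$U(y)\ge\int_x^y(y-s)h(s)\,ds.$$

The derivative of $U$ can only jump downward, and $U$ is minimal at $x^+$. Both one-sided derivatives therefore vanish at $x^+$. As $U''\le\mu$,

$$U(y)\le\int_y^{x^+}(s-y)h(s)\,ds.$$

The two inequalities give $y\le m_h(x,x^+)$. Property 3 follows by symmetry. ∎

We call $(f,v,S)$ a *triple*, and the components of $(0,1)\setminus S$ its *gaps*. If $v$ is affine on $[a,b]$ and $y\in S\cap(a,b)$, the curvature bound implies that $u$ is differentiable at $y$, with

$$u'(y)=v'(y),\qquad 0\le u(x)-v(x)\le\kappa(x-y)^2/2\quad\text{for }x\in[a,b]. \tag{10}$$

**Lemma 4.** *Let $(f,v,S)$ and $(\tilde f,\tilde v,\tilde S)$ be triples. Put $M=\|v-\tilde v\|_\infty$ and $\varepsilon=\|\log f-\log\tilde f\|_\infty$. There is a constant $C_0$ such that, if*

$$M>C_0\big(\varepsilon^{2/3}+\sqrt{(\kappa-12)_+}\big), \tag{11}$$

*then the following holds. There are a number $t\ge cM$, an endpoint $y$ of a gap of $S$, and an endpoint $\tilde y$ of a gap of $\tilde S$, both gaps having length at least $cM/t$. With $\lambda=t+|y-\tilde y|$, there is an interval $J$, lying entirely within distance $C\lambda$ of both $y$ and $\tilde y$, such that*

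$$\Big|\int_J(f-\tilde f)\Big|\ge c\,\gamma(t)\,t\,\lambda. \tag{12}$$

*Proof.* Let $W=\tilde v-v$. Then $W\le\varepsilon$ on $S$ and $W\ge-\varepsilon$ on $\tilde S$. Since $\varepsilon\le2B$, taking $C_0$ large makes $\varepsilon/M$ and $\varepsilon/M^{3/2}$ as small as we wish. The other constants below do not depend on $C_0$.

*Step 1: moving across one affine piece.* Suppose that $x<1$, $W(x)>\varepsilon$ and $U'(x)\ge0$. Take $y$ and $x^+$ from Lemma 3, and write $m=m_h(x,x^+)$. Since $v$ is $B$-Lipschitz,

$$\frac{x^+-y}{y-x}\ge\frac{x^+-m}{m-x}=\frac{\int_x^{x^+}(x^+-s)h(s)ds}{\int_x^{x^+}(s-x)h(s)ds}\ge e^{-B(x^+-x)}.$$

On $[x,x^+]$, $v$ is affine, so $W$ is concave. As $W(y)\le\varepsilon<W(x)$, we get $W\le\varepsilon$ on $[y,x^+]$, and

$$-W(x^+)\ge e^{-B(x^+-x)}W(x)-2\varepsilon. \tag{13}$$

Moreover, (10) gives

$$W(x)-\varepsilon\le u(x)-v(x)\le\kappa(x^+-x)^2/2. \tag{14}$$

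*Step 2: finding a common affine piece.* Exchanging the triples if necessary, assume $\max W=M$. Since $W$ is convex on each component of $\{\tilde U>0\}$, the maximum is attained at a zero $x_0$ of $\tilde U$. This point is not in $S$. Reflecting $[0,1]$ if necessary, we may assume that $x_0<1$ and $U'(x_0)\ge0$. Here we use that $U'$ vanishes at an endpoint of $[0,1]$ that is not in $S$.

Step 1 takes us to a zero $x_1=x_0^+$ of $U$. If $x_1<1$ and $\tilde U'(x_1)\ge0$, apply Step 1 from $x_1$ with the triples exchanged. Continue alternately for as long as possible. By (13),

$$(-1)^kW(x_k)\ge e^{-B(x_k-x_0)}M-2k\varepsilon.$$

While the right side is at least $e^{-B}M/2$, inequality (14) shows that the next move has length at least $c\sqrt M$. There can be at most $1/(c\sqrt M)$ such moves. By (11), $2k\varepsilon\le e^{-B}M/2$ for all $k\le1+1/(c\sqrt M)$. The process therefore stops, and $(-1)^kW(x_k)\ge e^{-B}M/2$ throughout.

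Relabel the triples so that the last move goes from a zero $x$ of $\tilde U$ to a zero $b$ of $U$. Then $W(b)\le-cM$. Let $y$ be the point of $S$ used in that move. Because the process stopped, either $b=1$ or $\tilde U'(b)<0$. In both cases $\tilde U'(b)\le0$.

Apply the mirror image of Step 1 from $b$, with the triples exchanged. This gives the last zero $a$ of $\tilde U$ before $b$ and the last point $\tilde y$ of $\tilde S$ before $b$. They satisfy

$$a\ge x,\qquad W(a)\ge cM>\varepsilon,\qquad \ell:=b-a\ge c\sqrt M.$$

Since $W\le\varepsilon$ on $[y,b]$, we have $a<y$. Both $v$ and $\tilde v$ are affine on $[a,b]$, and

$$y\le m_h(x,b)\le m_h(a,b),\qquad\tilde y\ge m_{\tilde h}(a,b). \tag{15}$$

Let $-t$ be the slope of $W$ on $[a,b]$. Then $cM\le t\ell\le2M$, so $cM\le t\le C\ell$. Further,

$$y-a\ge(W(a)-\varepsilon)/t\ge c\ell,\qquad b-y\ge b-m_h(a,b)\ge c\ell.$$

By symmetry, $\tilde y$ is also at distance at least $c\ell$ from $a$ and $b$. The intervals $(a,y)$ and $(\tilde y,b)$ avoid $S$ and $\tilde S$, respectively. This proves the assertion about the gaps.

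*Step 3: separating the densities.* Put $\delta=y-\tilde y$. By (15), (3) and $t\le2B$, we have $\delta\le t/12-ct^3$. Hence

$$t-\kappa\delta\ge(1-\kappa/12)t+ct^3\ge c\gamma(t). \tag{16}$$

When $\kappa>12$, the last inequality uses $t\ge cC_0\sqrt{\kappa-12}$.

Let $\varphi=u-\tilde u$. Choose a small constant multiple $s$ of $t$ such that $8\kappa s\le t$ and the points $y\pm2s$, $\tilde y\pm2s$ lie in $[a,b]$.

Suppose first that $\delta\ge s$. For almost every $z\in[\tilde y,y]$, the curvature bound and (10) give

$$\varphi'(z)\ge u'(y)-\kappa(y-z)-\tilde u'(\tilde y)-\kappa(z-\tilde y)=t-\kappa\delta.$$

By (16), on the first or the last quarter of $[\tilde y,y]$, the function $\varphi$ has constant sign and $|\varphi|\ge c\gamma(t)\delta$. Let $J$ be that quarter. Since $|f-\tilde f|\ge e^{-B}|\varphi|$ and $\delta^2\ge ct\lambda$, (12) follows.

Suppose now that $\delta<s$. Let $J_1=[\tilde y+s,\tilde y+2s]$ and $J_2=[y-2s,y-s]$. By (10), $\varphi\ge-W-2\kappa s^2$ on $J_1$, and $\varphi\le-W+2\kappa s^2$ on $J_2$. Therefore

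$$\min_{J_1}\varphi-\max_{J_2}\varphi\ge t(2s-\delta)-4\kappa s^2\ge t(3s/2-\delta)\ge ct\lambda.$$

On one of these two intervals, $\varphi$ has constant sign and $|\varphi|\ge ct\lambda$. Its length is $s\ge c\gamma(t)$, which again gives (12). ∎

### 3.3 A matching estimator

**Theorem 3.** *There is an estimator $\hat h$, depending on $\kappa$ and $B$, such that for every $n\ge1$,*

$$\sup_{f\in\mathcal F}\ \mathbb E_f\sup_{h\in\mathcal H(f)}\|\hat h-h\|_\infty\le C\,r_n.$$

*Proof.* We select a triple that fits the data, with particular attention to the endpoints of its own gaps. This localization avoids a logarithmic loss.

*Construction.* Let $\mathbb F_n$ be the empirical distribution function, and let $k=\lceil n^{3/10}\rceil$. For a triple $\zeta$ whose density has distribution function $F$, put $A=\mathbb F_n-F$ and

$$\Xi_\zeta(y)=\sup_{x\in[0,1]}\frac{\sqrt{n\rho}\,|A(x)-A(y)|}{\rho+|x-y|}.$$

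With $G$ ranging over the gaps of $\zeta$, define

$$T(\zeta)=k^2\max_{1\le j\le k}\Big|A\big(\tfrac jk\big)-A\big(\tfrac{j-1}k\big)\Big|+\Big(\sum_G|G|\sum_{y\in\partial G}\Xi_\zeta(y)^2\Big)^{1/2}.$$

Fix a finite subset of $\mathcal F$ that is $1/n$-dense in supremum norm, and choose one triple for each of its elements. Let $\hat\zeta=(\hat f,\hat v,\hat S)$ minimize $T$ among these triples, and set $\hat h=e^{\hat v}$.

*Size of the criterion.* Let $\zeta=(f,v,S)$ be a fixed triple for the true density. Bernstein's inequality bounds the expectation of the first term of $T(\zeta)$ by $Ck^2\sqrt{\log(2k)/(nk)}\le C$.

For fixed $y$ and $s>0$, condition on the number of observations in $[y-s,y+s]$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality to those observations. Together with the variance of that number, this gives

$$\mathbb E\sup_{|x-y|\le s}|A(x)-A(y)|^2\le Cs/n.$$

Summing over the scales $s=2^j\rho$ yields $\mathbb E\,\Xi_\zeta(y)^2\le C\sum_{j\ge0}2^{-j}$. The gaps are deterministic and have total length at most 1, so $\mathbb ET(\zeta)\le C$.

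Changing the density by at most $1/n$ changes the first term of $T$, and each $\Xi(y)$, by at most a constant. The same bound therefore holds for the candidate triple whose density is nearest to $f$. It follows that $\bar T:=1+T(\zeta)+T(\hat\zeta)$ satisfies $\mathbb E\bar T\le C$.

*Error bound.* Let $M=\|v-\hat v\|_\infty$. We claim that $M\le C\bar Tr_n$. The first term of $T$ and the Lipschitz bound give

$$\varepsilon:=\|\log f-\log\hat f\|_\infty\le C\bar T/k.$$

Hence $\varepsilon^{2/3}\le C\bar T\rho$, by (9). The claim follows if (11) fails, and it is trivial if $M\le\rho$.

In the remaining case, apply Lemma 4 to $\zeta$ and $\hat\zeta$. The two gaps have length at least $cM/t$, so

$$\Xi_\zeta(y)+\Xi_{\hat\zeta}(\tilde y)\le C\bar T\sqrt{t/M}.$$

Compare the masses of $J$ under $f$ and $\hat f$ with its empirical mass. Since $\lambda\ge t\ge c\rho$, we obtain

$$c\,\gamma(t)\,t\,\lambda\le\Big|\int_J(f-\hat f)\Big|\le C\bar T\sqrt{\frac tM}\,\frac{\lambda}{\sqrt{n\rho}}.$$

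Using $t\ge cM$ and (9),

$$M\gamma(M)\le C\bar T/\sqrt{n\rho}\le C\bar T\rho\gamma(\rho).$$

The left side is at least $(M/\rho)^2\rho\gamma(\rho)$. Thus $M\le C\rho\sqrt{\bar T}$, proving the claim.

Consequently $\mathbb E\|\hat h-e^v\|_\infty\le e^B\,\mathbb EM\le Cr_n$. Finally, (12) is impossible when $\tilde f=f$. Lemma 4 therefore shows that $\mathcal H(f)$ has diameter at most $C\sqrt{(\kappa-12)_+}$ in supremum norm. ∎

**Confidence band.** By Markov's inequality, the band $\hat h\pm Cr_n/\alpha$ contains all of $\mathcal H(f)$ with probability at least $1-\alpha$, for every $f\in\mathcal F$. For fixed $\alpha\le1/4$, its width is optimal up to a constant. Indeed, any band with this coverage contains both $h_+$ and $h_-$ of Theorem 2 with probability at least $1/4$ under $f_+$. Its expected area is then at least $cr_n$.

*Remark.* The densities in Theorem 2 satisfy the two-sided bound $|(\log f)''|\le\kappa$. On that subclass of $\mathcal F$, a standard boundary-corrected kernel estimator has uniform error $O_P((\log n/n)^{2/5})$. For fixed $\kappa<12$, Corollary 1 gives the resulting plug-in estimator an $L^1$ error of $O_P((\log n/n)^{1/5})$. There, the procedure of Arias-Castro and Jiang, solved exactly, can be improved by at most a factor of $(\log n)^{1/5}$.

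## 4 Gaussian mixtures

The loss of a derivative also occurs near smooth densities on the whole line. Let $f$ be the density of $(1-p)\mathcal N(0,1)+p\,\mathcal N(\mu,1)$, with $0<p<1$ and $\mu>2$. For an integer $s\ge2$ and $\delta>0$, let $\mathcal U$ be the set of densities $\tilde f$ such that $\log(\tilde f/f)$ and its first $s$ derivatives are bounded by $\delta$ in absolute value. Constants in this section do not depend on $n$.

**Theorem 4.** *For any rule selecting a background component $h_0(\tilde f)\in\mathcal H(\tilde f)$,*

$$\liminf_{n\to\infty}\ n^{\frac{s-1}{2s+1}}\ \inf_{\hat h}\ \sup_{\tilde f\in\mathcal U}\ \mathbb E_{\tilde f}\|\hat h-h_0(\tilde f)\|_1>0.$$

*Proof.* With $u=\log f$, we have $u''=-1+\mu^2q(1-q)$, where $q$ is a logistic function of $x$. Thus $u''$ is positive on a bounded open interval $J$, negative outside $\bar J$, and tends to $-1$ at infinity. We first describe $\mathcal H(f)$ using only these properties.

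For $y\in\bar J$, let $v_y=\min\{u,L_y\}$. The set $I_y=\{u\ge L_y\}$ is a compact interval containing $\bar J$. If $y\in J$, then $v_y$ is affine near $\bar J$ and is a minimum of concave functions on either side. So $v_y$ is concave, and this extends to $y\in\bar J$ by continuity.

Every upper semicontinuous concave $w\le u$ lies below some $v_y$. To see this, note that $u\le L_y$ beyond an endpoint $y$ of $J$. If $w\not\equiv-\infty$ on $\bar J$, combine this fact with Lemma 2 on $\bar J$. Otherwise $w$ is finite on at most one side of $J$, and we take the endpoint on that side.

It remains to maximize over $y$. We have

$$\frac d{dy}\int e^{v_y}=u''(y)\int_{I_y}(x-y)e^{L_y(x)}dx.$$

The last integral is continuous in $y$. It is positive at the left endpoint of $J$, where $I_y$ starts at $y$, and negative at the right endpoint. Hence every background component has the form $e^{v_y}$, where

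$$y\in J\ \text{ and $y$ is the mean of the density proportional to $e^{L_y}$ on $I_y$.} \tag{17}$$

Let $y$ and $L=L_y$ correspond to $h_0(f)$. Take a smooth $\psi$ supported in $[-1,1]$ with $\psi'(0)=1$, and define

$$\tilde u(x)=u(x)+ab^s\psi\big((x-y)/b\big),\qquad\tilde f=e^{\tilde u}/Z,\qquad Z=\int e^{\tilde u}=1+O(b^{s+1}).$$

For a small fixed $a>0$ and all small $b$, we have $\tilde f\in\mathcal U$. Moreover, $\tilde u=u$ outside $J$, and $\tilde u''$ is uniformly bounded and has the same sign as $u''$. So $Zh_0(\tilde f)=\exp\min\{\tilde u,\tilde L\}$, where $\tilde L$ is tangent to $\tilde u$ at a point $\tilde y$ satisfying the analogue of (17).

Put $\Delta=\|Zh_0(\tilde f)-h_0(f)\|_1$. We show that $\Delta\ge cb^{s-1}$, and may assume that $\Delta$ is small. On $J$ the two functions equal $e^{\tilde L}$ and $e^L$. The coefficients of these lines are bounded, so they differ by at most $C\Delta$.

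The endpoints of $\{u\ge L\}$ lie outside $\bar J$ and are simple zeros of $u-L$, by concavity. Since $\tilde u=u$ there, the endpoints of $\{\tilde u\ge\tilde L\}$ differ from them by at most $C\Delta$. By (17), $|\tilde y-y|\le C\Delta$. Therefore

$$ab^{s-1}=\tilde u'(y)-u'(y)\le|\tilde u'(y)-\tilde u'(\tilde y)|+|\tilde L'-L'|\le C\Delta.$$

As $Z-1=O(b^{s+1})$, we obtain $\|h_0(\tilde f)-h_0(f)\|_1\ge cb^{s-1}$. The squared Hellinger distance between $f$ and $\tilde f$ is $O(b^{2s+1})$. Le Cam's two-point bound with $b=cn^{-1/(2s+1)}$ concludes the proof. ∎

## 5 Conclusion and discussion

The guarantees available for symmetric and monotone backgrounds extend to the log-concave background only in part. Over the classes of Section 3, uniformly consistent estimators and uniformly shrinking confidence bands exist exactly when $\kappa\le12$. Even then, they converge more slowly than an estimator of the mixture density.

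### 5.1 Adaptation and computation

The estimator of Theorem 3 serves to establish the rate. It requires $\kappa$ and $B$ and searches a large finite set. We do not know whether a practical estimator attains $r_n(\kappa)$ without knowledge of these parameters.

### 5.2 Other supports

Theorem 1 and Corollary 1 hold in every dimension, but our matching minimax bounds are for an interval only. Without a bound on the diameter, no positive curvature bound ensures uniqueness, since the example of Section 2.1 can be dilated. Theorem 4 is only a lower bound, and we have not shown that it is attained.
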